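# Pools of Three Suffice for Peer-to-peer Energy Trading with Ideal Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract**—A peer-to-peer (P2P) energy market can replace a central dispatch only if small groups can realize the gains from trade. Storage puts this in doubt, because over $T$ periods the only profitable trade may be a relay through $T-1$ batteries. We study $N$ agents with concave, nondecreasing utilities of bounded slope. Their batteries are *ideal*: lossless, with constant capacities and constant symmetric power ratings, and starting and ending at a common fraction of capacity. We prove 1) that once no two batteries can release a binding constraint by a costless swap, a schedule is socially optimal unless one seller, one buyer and one battery owner can gain; 2) that such swaps and sales, filtered by two threshold rules and otherwise taken in any order, come within $\varepsilon$ of optimal welfare in a number of moves polynomial in $N$, $T$, the ratio of power ratings and $\log(1/\varepsilon)$, whatever the curvature of the utilities; and 3) that pools of two do not suffice, and that pools proportional to $T$ can be necessary if costless swaps are refused, if capacities vary in time, or if charging has a constant efficiency below one.

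## Nomenclature

*Sets and indices*

- $\mathcal C$: the $N$ agents, indexed by $n$.
- $\mathcal B$: the batteries, at most one per agent, indexed by $i,a,b$.
- $\mathcal T$: the periods $1,\dots,T$, with $T\ge2$, indexed by $t,u,v,r$.

*Variables*

- $d_{n,t}$: consumption.
- $p_{i,t},\ s_{i,t}$: battery discharge, and stored energy at the end of period $t$.
- $c_{i,t},\ e_{i,t},\ h_{i,t}$: room to charge faster, to discharge faster, and to store more.
- $W,\ W^\star$: current and optimal welfare.

*Parameters*

- $G_{n,t}\ge0$: solar output.
- $P_i,\ S_i>0$: power rating and capacity. The *duration* is $\tau_i=S_i/P_i$.
- $\kappa$: the ratio $\max_iP_i/\min_iP_i$.
- $\alpha\in[0,1]$: initial and final fraction of charge.
- $\bar\pi$: upper bound on marginal utility.

*Notation:* Periods have unit length. We use $1/0=\infty$ and $1/\infty=0$.

## I. Introduction

In a microgrid supplied by solar generation and batteries, energy costs nothing to produce but is often scarce. The appeal of P2P trading is that neighbors might allocate it well through a series of small, voluntary deals. Whether they can depends on how many of them must agree at once.

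Lee, Henriquez-Auba, Poolla and Callaway [1] showed that a battery is often indifferent among many schedules, so that prices alone cannot dispatch it. They proposed a negotiation over prices and quantities and proved that it converges for two agents and one period. With more agents and periods, their simulations sometimes settle at inefficient outcomes. They left open how to organize a large community into small negotiation pools and how to certify the result. We ask how large those pools must be.

Pairwise trade is known to reach efficiency under smoothness and interiority assumptions [2], [3]. These fail when consumption is zero or a load is inflexible. The general guarantees then need groups that grow with the number of goods [4]. Optimization theory has the same division. Updating two blocks at a time gives rates that depend on smoothness constants [5], while the nonsmooth theory updates one more coordinate than there are coupling constraints [6]. For our problem that means $T+1$ agents, or 97 for a day of quarter-hours. In power systems, coordinated multilateral trading reaches the optimum when sufficiently large groups can form [7], [8], and bilateral negotiation among battery owners has been studied by simulation [9], [10]. We know of no earlier guarantee, for heterogeneous batteries and nonsmooth utilities, in which the pool size is independent of the horizon.

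Our approach puts the indifference found in [1] to use. Two batteries can exchange parts of their schedules without affecting anyone's consumption. If they do so to keep their constraints slack, any relay through many batteries can be replaced, at a smaller scale, by the one of longest duration. Comparing batteries by hours of remaining output is an idea from centralized fleet dispatch [11], [12], and our swaps resemble Ryser's interchanges [13]. We also use flow decomposition [14], the most-improving-cycle argument [15], and the product of slacks that defines the analytic center [16].

The main contributions are:

1. In Section III, we give an optimality test for ideal batteries that involves only pairs and triples of agents (Theorem 3).
2. In the same section, we give a trading process for ideal batteries that converges geometrically from any feasible schedule (Theorem 6). Every step is feasible and leaves nobody worse off.
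3. In Section IV and the Appendix, we show that three cannot be lowered to two, and that several relaxations of the assumptions force pools of order $T$ (Theorems 7 and 8). If power is limited only by resistive losses and utilities are strictly increasing, triples again certify optimality (Theorem 9).

## II. Welfare Maximization and Trading in Pools

### A. Utility maximization model

Each utility $U_{n,t}:[0,\infty)\to\mathbb R$ is concave, nondecreasing and $\bar\pi$-Lipschitz. It need not be differentiable or strictly concave. Since extra consumption never hurts, we count curtailed solar as consumption. The centralized problem is

$$
\begin{aligned}
\max\quad & W=\sum_{n,t}U_{n,t}(d_{n,t})\\
\text{s.t.}\quad & \sum_n d_{n,t}=\sum_nG_{n,t}+\sum_ip_{i,t},\qquad d_{n,t}\ge0,\\
& |p_{i,t}|\le P_i,\qquad s_{i,t}=s_{i,t-1}-p_{i,t}\in[0,S_i],\\
& s_{i,0}=s_{i,T}=\alpha S_i .
\end{aligned}\tag{1}
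$$

This is the main model of [1] with static ratings and a boundary rule, such as returning every battery to half charge at midnight. The ratings and durations are otherwise arbitrary.

A *schedule* is a feasible point of (1). A *trade* by a pool of agents replaces one schedule by another and changes only the variables of the pool's members. It is *voluntary* if their total utility does not fall, in which case payments within the pool can leave every member at least as well off. It is *profitable* if their total utility rises.

### B. Margins, swaps and sales

The *power margins* of battery $i$ are
$$c_{i,t}=P_i+p_{i,t},\qquad e_{i,t}=P_i-p_{i,t}\qquad(1\le t\le T).$$
Its *storage margins* are $s_{i,t}$ and $h_{i,t}=S_i-s_{i,t}$ for $1\le t<T$. The whole system has fewer than $4NT$ margins.

For $u\ne v$, a *shift* $u\to v$ of size $\delta$ lowers $p_{i,u}$ by $\delta$ and raises $p_{i,v}$ by $\delta$. It lowers, or *uses*, the margins
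$$
c_{i,u},\qquad e_{i,v},\qquad
\begin{cases}h_{i,t}\ \ (u\le t<v)&\text{if }u<v,\\ s_{i,t}\ \ (v\le t<u)&\text{if }v<u.\end{cases}
$$
It raises, or *opens*, their complements, where $c$ and $e$ are complementary and so are $s$ and $h$. A shift uses at most $T+1$ margins. The smallest of them is its *width* $w_i(u,v)$, which is its largest feasible size.

We need two kinds of trade.

- In a **swap**, one battery shifts $u\to v$ and another shifts $v\to u$ by the same amount. Nobody's consumption changes.
- In a **sale**, a seller $n$ consumes $\delta$ less at $u$, a buyer $n'$ consumes $\delta$ more at $v$, and one battery shifts $u\to v$ by $\delta$. No battery is needed if $u=v$. The gain is
$$\varphi(\delta)=U_{n',v}(d_{n',v}+\delta)-U_{n',v}(d_{n',v})+U_{n,u}(d_{n,u}-\delta)-U_{n,u}(d_{n,u}).$$

An agent may fill several roles, provided $(n,u)\ne(n',v)$. The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi(\delta)\le\bar\pi\delta$.

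**Remark 1.** A swap involves no utility information. A sale is a negotiation over one scalar between one seller and one buyer, with a cap set by the battery. This is the type of negotiation analyzed in [1, Theorem 6].

### C. Theoretical analysis

A *relay* of size $f>0$ from $u$ to $v$ consists of distinct periods $u=t_0,\dots,t_k=v$ and batteries $i_1,\dots,i_k$ with $w_{i_j}(t_{j-1},t_j)\ge f$ for every $j$. We call $t_{j-1}\to t_j$ its $j$-th *leg*. Batteries may repeat, and $k=0$ is allowed.

**Lemma 1 (A profitable relay).** *If $W<W^\star$, there are a seller $n$ at some $u$, a buyer $n'$ at some $v$, and a relay from $u$ to $v$ of size $f\le d_{n,u}$, such that*
$$\varphi(f)\ge\frac{W^\star-W}{3NT}.$$

**Proof:** Form a network with a root, a node for each period $t$, and a node for each pair $(i,t)$. Let $d_{n,t}$ flow from $t$ to the root, $p_{i,t}$ from $(i,t)$ to $t$, and $s_{i,t}$ from $(i,t)$ to $(i,t+1)$. There are at most $3NT$ arcs.

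An optimal schedule minus the current one is a circulation. By flow decomposition [14], it is a sum of at most $3NT$ flows around simple cycles, each of which changes its arcs in the same direction as the sum does. Each cycle is therefore feasible by itself. For concave $U$ and numbers $\delta_j$ of one sign,
$$U\Big(d+\sum_j\delta_j\Big)-U(d)\le\sum_j\big[U(d+\delta_j)-U(d)\big].$$
Hence some cycle, with flow $f$, gains at least $(W^\star-W)/(3NT)$.

This cycle passes through the root, so it lowers one consumption and raises another. Cutting the rest of it at the period nodes gives the relay. □

**Remark 2.** A relay has at most $T-1$ legs, so Lemma 1 recovers the general pool size $T+1$. Theorem 7 shows that this size is needed, even for identical batteries, if only profitable trades are made.

## III. Peer-to-peer Negotiation in Pools of Three

### A. Exchange between two batteries

The *tightness* of a swap is the sum of the reciprocals of the margins it uses. A swap can be made with positive size exactly when its tightness is finite.

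Let $m$ be a margin used by the shift $u\to v$ of battery $b$. Its *partner* is
$$
m'=\begin{cases}c_{b,v}&\text{if $m$ is }c_{b,u},\\ e_{b,u}&\text{if $m$ is }e_{b,v},\\ \infty&\text{if $m$ is a storage margin.}\end{cases}
$$
The next lemma says that a battery can obtain the margins it lacks from a battery of shorter duration.

**Lemma 2 (Borrowing a margin).** *Let $\tau_a\le\tau_b$ and $w_a(u,v)\ge f>0$, and put $\Lambda=48\kappa T/f$. Let $m$ be a margin used by the shift $u\to v$ of $b$, with partner $m'$. Then either $m\ge1/\Lambda$, or some swap between $a$ and $b$ opens $m$ and has tightness at most $\Lambda+1/m'$.*

**Proof:** If $a=b$, then $m\ge f\ge1/\Lambda$. Assume $a\ne b$.

The statement concerns only the batteries, whose constraints have two symmetries. Replacing $s_i$ by $S_i-s_i$ and $\alpha$ by $1-\alpha$ reverses every shift, so we may assume $u<v$. Replacing $s_{i,t}$ by $s_{i,T-t}$ keeps a forward shift forward and exchanges its two power margins. Both maps preserve swaps and partners. It thus suffices to treat $m=h_{b,t}$ with $u\le t<v$, and $m=c_{b,u}$.

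Write $\hat m$ for a margin divided by the rating of its own battery. Put
$$\Delta=f/\max_iP_i,\qquad\eta=\Delta/(8T).$$
The normalized margins used by the shift $u\to v$ of $a$ are at least $\Delta$. If $\hat m\ge\Delta/2$, then $m\ge f/(2\kappa)\ge1/\Lambda$. So assume $\hat m<\Delta/2$.

Let $D_t=\hat s_{b,t}-\hat s_{a,t}$ for $0\le t\le T$, and let $\bar D=\tau_b-\tau_a\ge0$. Then
$$D_0=D_T=\alpha\bar D\in[0,\bar D],\tag{2}$$
$$D_t-\bar D=\hat h_{a,t}-\hat h_{b,t},\qquad D_t-D_{t-1}=\hat c_{a,t}-\hat c_{b,t}=\hat e_{b,t}-\hat e_{a,t}.\tag{3}$$
Call period $t$ a *rise* if $D_t-D_{t-1}\ge\eta$, and a *fall* if $D_t-D_{t-1}\le-\eta$. Since margins are nonnegative, the following hold for every $x>0$:

- At a rise, $\hat c_{a,t},\hat e_{b,t}\ge\eta$. At a fall, $\hat e_{a,t},\hat c_{b,t}\ge\eta$.
- If $D_t\ge x$, then $\hat s_{b,t}\ge x$. If $D_t\ge\bar D+x$, then also $\hat h_{a,t}\ge x$.
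- If $D_t\le-x$, then $\hat s_{a,t},\hat h_{b,t}\ge x$.

*Case 1: $m=h_{b,t}$.* By (3), $D_t>\bar D+\Delta/2$. Let $r$ be the last rise with $r\le t$, and $r'$ the first fall with $r'>t$. Both exist by (2), because $T\eta=\Delta/8$. By their choice,
$$D_j\ge D_t-T\eta\ge\bar D+\Delta/8\qquad(r\le j<r').$$
Let $a$ shift $r\to r'$ and $b$ shift $r'\to r$. This swap opens $h_{b,t}$. It uses $c_a,e_b$ at the rise, $e_a,c_b$ at the fall, and $h_a,s_b$ in between.

In the remaining cases $m=c_{b,u}$. By (3), $D_u-D_{u-1}>\Delta/2$. So $u$ is a rise, and $D_{u-1}\le-\Delta/4$ or $D_u\ge\Delta/4$.

*Case 2: $D_{u-1}\le-\Delta/4$.* Since $D_0\ge0$, there is a last fall $r<u$. Then $D_j\le-\Delta/8$ for $r\le j<u$. Let $b$ shift $r\to u$ and $a$ shift $u\to r$. This swap opens $c_{b,u}$. It uses $e_a,c_b$ at the fall, $c_a,e_b$ at the rise, and $s_a,h_b$ in between.

*Case 3: $D_u\ge\Delta/4$.* Let $r'$ be the first fall strictly between $u$ and $v$, or $r'=v$ if there is none. For $u\le j<r'$ we have $\hat s_{b,j}\ge D_j\ge\Delta/8$, and $\hat h_{a,j}\ge\Delta$ by hypothesis. Let $a$ shift $u\to r'$ and $b$ shift $r'\to u$. This swap opens $c_{b,u}$. Its normalized power margins are at least $\eta$ at $u$, and also at $r'$ if $r'<v$. If $r'=v$, the margins it uses there are $e_{a,v}$, with $\hat e_{a,v}\ge\Delta$, and the partner $c_{b,v}$.

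In every case, apart from the partner, the swap uses at most $2T$ storage margins of at least $f/(8\kappa)$ each, and at most four power margins of at least $f/(8\kappa T)$ each. Their reciprocals sum to at most $(16+32)\kappa T/f=\Lambda$. □

### B. An optimality test for pairs and triples

Call a schedule *open* if no swap of finite tightness opens a margin that is currently zero.

**Theorem 3 (Three agents suffice).** *In model (1), every schedule can be made open by fewer than $4NT$ swaps. An open schedule that admits no profitable sale is optimal.*

**Proof:** A swap made at half its largest feasible size drives no margin to zero. Repeating such swaps whenever they open a zero margin proves the first statement.

Now suppose an open schedule is not optimal, and take the relay of Lemma 1. If it has no legs, it is already a profitable sale. Otherwise let $b=i_l$ have the longest duration among its batteries. Lemma 2 then applies to $b$ on every leg. We reach the margins that define $w_b(u,v)$ as follows.

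1. Start from $c_{b,t_{l-1}}\ge f$. For $j=l-1,\dots,1$, apply Lemma 2 on leg $j$ to $c_{b,t_{j-1}}$, whose partner is $c_{b,t_j}$. This ends at $c_{b,u}$.
2. Start from $e_{b,t_l}\ge f$. For $j=l+1,\dots,k$, apply Lemma 2 on leg $j$ to $e_{b,t_j}$, whose partner is $e_{b,t_{j-1}}$. This ends at $e_{b,v}$.
3. Every boundary between periods that separates $u$ from $v$ is crossed by some leg in the direction from $u$ to $v$. Apply Lemma 2 on that leg to the corresponding storage margin.

In an open schedule, Lemma 2 shows that a margin is positive whenever its partner is. Hence $w_b(u,v)>0$. Battery $b$ alone can therefore carry a sale of some size $\delta\in(0,f]$, and $\varphi(\delta)\ge(\delta/f)\varphi(f)>0$. □

### C. Iterative algorithm

Theorem 3 does not give a rate, since a positive margin may be tiny. To obtain one, we ask the batteries to keep their margins well balanced. Fix a tolerance $\varepsilon\in(0,V)$, where $V=\bar\pi\sum_{n,t}G_{n,t}$. Define
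$$
\rho=\frac1{360\,\kappa T^2},\qquad K=\frac{6NT}{\rho}=2160\,\kappa NT^3,\qquad\zeta=\frac{\varepsilon}{KT\bar\pi}.
$$
The *flexibility* of a schedule is
$$F=\prod_{\text{margins }m}(m+\zeta).$$
The factor by which a swap changes $F$ depends only on the two batteries involved.

> **Algorithm 1: Trading in pools of at most three.**
>
> Start from any schedule and set $\Gamma\leftarrow V$. While $\Gamma>\varepsilon$, run the following phase.
>
> 1. Set $\Gamma\leftarrow\Gamma/2$.
> 2. Make any of these moves, one at a time and in any order, until none is available:
>    - a swap that multiplies $F$ by at least $1+\dfrac1{4T(T+1)}$;
>    - a sale that gains at least $\Gamma/K$ and, if it involves a battery, takes at most half the width of its shift.

### D. Convergence

Call a schedule *balanced* if no swap meets the threshold in Algorithm 1.

**Lemma 4 (Margins in a balanced schedule).** *In a balanced schedule, if a swap of tightness $C<\infty$ opens a margin $m$, then*
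$$\frac1{m+\zeta}\le\Big(1+\frac1T\Big)C.$$

**Proof:** Suppose not. Make the swap with size $\delta=\theta/C$, where $\theta=1/(2T+2)$. This is feasible because every margin it uses is at least $1/C$.

By the inequality $\prod(1-x_j)\ge1-\sum x_j$, the used margins together multiply $F$ by at least $1-\delta C=1-\theta$. The margin $m$ multiplies $F$ by more than $1+\theta(1+1/T)=1+1/(2T)$. No other factor decreases. Since
$$\Big(1+\frac1{2T}\Big)\Big(1-\frac1{2T+2}\Big)=1+\frac1{4T(T+1)},$$
the schedule was not balanced. □

**Lemma 5 (One battery replaces a relay).** *Suppose a balanced schedule has a relay of size $f$ from $u$ to $v\ne u$, and $\rho f\ge(T+1)\zeta$. Then a battery $b$ of longest duration in the relay satisfies $w_b(u,v)\ge\rho f$.*

**Proof:** Put $g=1+1/T$ and $X_j=(j+1)g^{2j}\Lambda$. Then $X_0\ge1/f$. Since $48\exp(2)<360$, we also have
$$X_j\le T\exp(2)\,\Lambda\le\frac1{\rho f}\qquad(0\le j\le T-1).$$

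Consider an application of Lemma 2 in which $1/m'\le X_j$, with $j\le T-2$. We claim that $1/m\le X_{j+1}$. This is clear if $m\ge1/\Lambda$. Otherwise Lemmas 2 and 4 give
$$\frac1{m+\zeta}\le g(\Lambda+X_j)\le\frac{X_{j+1}}g.$$
In particular $m+\zeta\ge\rho f\ge(T+1)\zeta$. Hence $m+\zeta\le gm$, and the claim follows.

Steps 1–3 in the proof of Theorem 3 reach every margin that defines $w_b(u,v)$ in at most $T-1$ applications, starting from a partner that is at least $f$. Each such margin is therefore at least $1/X_{T-1}\ge\rho f$. □

**Theorem 6 (Convergence of Algorithm 1).** *In model (1), for every initial schedule and every order of moves, Algorithm 1 stops with $W\ge W^\star-\varepsilon$. Every move is a voluntary trade among at most three agents. The number of sales is at most*
$$M=2K\big\lceil\log_2(V/\varepsilon)\big\rceil.$$
*With $R=\max_i\max(2P_i,S_i)$, the number of swaps is at most*
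$$(2T+1)^2\big[(T+1)M+4NT\ln(1+R/\zeta)\big].$$
*The total number of moves is thus*
$$O\!\left(\kappa NT^6\log\frac{\kappa NT(V+\bar\pi R)}{\varepsilon}\right).$$

**Proof:** Swaps leave utilities unchanged and the sales are profitable, so every move is voluntary.

We first show that whenever no move is available,
$$W^\star-W\le\max(\Gamma,\varepsilon).\tag{4}$$
Let $E=W^\star-W$ and suppose $E>\varepsilon$. The relay of Lemma 1 satisfies $\bar\pi f\ge\varphi(f)\ge E/(3NT)$. Therefore
$$\rho f\ge\frac{2\varepsilon}{K\bar\pi}=2T\zeta\ge(T+1)\zeta.$$
If $u\neq v$, Lemma 5 gives a battery that can carry $\rho f/2$ within half its width. If $u=v$, no battery is needed. In both cases the sale of size $\rho f/2$ gains at least $(\rho/2)\varphi(f)\ge E/K$. As this sale is not an available move, $E<\Gamma$. This proves (4).

Total consumption equals total solar output in every schedule, so the initial gap is at most $V$. By (4), every phase then begins with a gap of at most $2\Gamma$, and so contains at most $2K$ sales. There are $\lceil\log_2(V/\varepsilon)\rceil$ phases, which gives the bound $M$.

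Every margin lies in $[0,R]$, so $\ln F$ stays in an interval of length at most $4NT\ln(1+R/\zeta)$. A sale lowers at most $T+1$ margins, each by at most half, and so lowers $\ln F$ by less than $T+1$. A swap raises $\ln F$ by at least $1/(2T+1)^2$. This gives the bound on swaps.

Every phase therefore ends, and (4) applied to the last one gives $W^\star-W\le\varepsilon$. □

**Remark 3.** Inequality (4) is an optimality certificate that needs no central knowledge of the utilities. If no pair or triple has an available move, then stopping with all agreements honored loses at most $\max(\Gamma,\varepsilon)$.

## IV. Cases That Need Larger Pools

The examples below start from the *no-trade schedule*, in which each agent optimizes alone. We take $\alpha=0$. Utilities and solar outputs that are not specified are zero.

**Theorem 7 (Lower bounds on pool size).** *For every $T\ge2$, there are instances with $T+1$ agents and a suboptimal no-trade schedule, of each of the following kinds.*

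*(a) The batteries are ideal and identical, and every profitable trade from the no-trade schedule involves all $T+1$ agents.*

*(b) The batteries are lossless with time-varying capacities, and every voluntary trade from the no-trade schedule involves all $T+1$ agents.*

*For $T=2$ the battery in (b) is ideal, so pools of two do not suffice in model (1).*

**Proof:** (a) A *load* is a utility $\min(d,1)$. Agents $j=1,\dots,T-1$ own batteries with $P_j=S_j=1$. If $j>1$, agent $j$ has one unit of solar in period 1 and a load in period $j$. If $j<T-1$, it has one unit of solar in period $j+1$ and a load in period $T$. Acting alone, it serves its loads, and its battery is full at the end of every period $t<T$ except $t=j$. In addition, a seller has one unit of solar in period 1 and no use for it, and a buyer has an unserved load in period $T$.

Passing the spare unit through batteries $1,\dots,T-1$ gains 1. Conversely, consider any profitable trade and any $t<T$. Loads up to period $t$ are already fully served, so the load served after $t$ must increase. All present consumption after $t$ serves loads, so consumption after $t$ increases. Total storage at the end of $t$ must then increase, which requires agent $t$. The case $t=1$ also shows that consumption in period 1 falls, which requires the seller. Finally, only the buyer has an unserved load.

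(b) Battery $j=1,\dots,T-1$ has rating 1. Its capacity is 1 at the end of period $j$ and zero at other times. A seller has one unit of solar and utility $d$ in period 1. A buyer has utility $2d$ in period $T$. Any change of schedule takes energy from the seller's consumption in period 1. It is voluntary only if some energy reaches the buyer in period $T$, which requires every battery. The full relay gains 1. □

The instance in (a) satisfies the hypotheses of Theorem 6. Accepting costless swaps thus lowers its required pool size from $T+1$ to at most three.

## V. Conclusions

For microgrids with ideal batteries, the smallest pool size with which voluntary trade can always approach the social optimum is three, for any horizon $T\ge2$ and however many agents there are. The multi-period market reduces to scalar negotiations between a seller and a buyer, together with swaps that involve no preferences. The bound on the number of moves does not depend on the elasticity of demand. The indifference that prevents prices from dispatching batteries [1] is what makes the swaps free.

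The results have several limitations. First, agents are assumed to accept costless swaps and not to withhold trades strategically. Second, Theorem 6 counts executed moves. Finding them, and detecting the end of a phase, requires a matching service or a sweep through the pairs and triples. Third, the constants and the exponent of $T$ are large, and we have not tested practical speed. Fourth, we do not treat network constraints or arbitrary unequal boundary charges; the common fraction $\alpha$ is what gives (2). Lastly, the Appendix shows that exact optimality with small pools fails under a constant charging efficiency. The welfare lost in that example is small, and bounding this loss in general remains open.

## Appendix: Non-ideal Batteries

Here the constraints on stored energy are as in (1), but the energy drawn from the microgrid is a nonlinear function of the increase $z_{i,t}=s_{i,t}-s_{i,t-1}$.

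### A. Constant charging efficiency

Let $|z|\le1$. The battery draws $z/\sigma$ when $z>0$ and delivers $-z$ when $z<0$.

**Theorem 8.** *For every $\sigma\in(0,1)$ and $k\ge1$, there is an instance with $T=6k+1$, constant ratings and capacities, $\alpha=0$ and $k+2$ agents, whose no-trade schedule is suboptimal and admits no voluntary trade by fewer than $k+2$ agents.*

**Proof:** Divide the horizon into four consecutive blocks, with the following reference prices:

- $k$ cheap periods, at price $\sigma$;
- middle periods labeled $l=0,\dots,k$, at prices $\sigma^{-l}$;
- $k$ more cheap periods, at price $\sigma$;
- $3k$ expensive periods, at strictly decreasing prices above $\sigma^{-k}$.

Battery $j=1,\dots,k$ has capacity $S_j=k+2j-1$. For $y\in[0,1]$, define its plan $z^j(y)$ as follows. It has $z=1$ in the cheap periods and for $l<j-1$. It has $z=y$ at $l=j-1$ and $z=-y$ at $l=j$. It has $z=-1$ for $l>j$ and in the first $S_j$ expensive periods, and is then idle. This plan is feasible, and the battery is full when the expensive block begins.

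These plans are exactly the profit maximizers at the reference prices. To see this, credit stored energy at the value $\sigma^{-j}$ in the first three blocks, and debit it at that value when the last block begins. In each of the first $3k+1$ periods, the stated $z$ maximizes profit plus credit. It is the only maximizer, except that any $z\in[0,1]$ is optimal at $l=j-1$ and any $z\in[-1,0]$ at $l=j$. In the last block, profit minus debit is uniquely maximized by starting full and discharging as early as possible. Starting full forces the two free values to cancel.

Give owner $j$ solar equal to the draws of $z^j(0)$. In each period where $z^j(0)$ discharges, give it the utility $\bar\pi\min(d,1)$, with $\bar\pi$ above all reference prices. Add a seller with one unit of solar and utility $d$ at $l=0$, and a buyer with utility $(\sigma^{-k}+\beta)d$ at $l=k$.

Take first $\beta=0$. The welfare of any schedule is the sum of the agents' surpluses at the reference prices, and the no-trade schedule maximizes each of them. Any schedule of equal welfare therefore uses plans $z^j(y_j)$, and changes consumption only for the seller at $l=0$ and the buyer at $l=k$. Balance in the middle periods forces $y_{j+1}=\sigma y_j$, with the seller supplying $y_1/\sigma$ and the buyer receiving $y_k$. So either all $k+2$ agents change their variables or none does.

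For each smaller pool, no trade is thus the unique maximizer of a piecewise linear function on a finite union of polytopes. Such a function decreases at least linearly with the distance from its maximizer. No trade therefore remains the unique maximizer for small $\beta>0$, whereas the full relay becomes profitable. □

### B. Resistive losses

Now let battery $i$ draw $z+\omega_iz^2$, where $0<2\omega_iS_i<1$, and let it have no separate power rating. Rebalancing then saves energy, so costless swaps are not needed.

**Theorem 9.** *In this model, with strictly increasing utilities, a schedule at which no pool of at most three agents has a profitable trade is optimal.*

**Proof:** Define $\tau_i$, $D_t$ and $\bar D$ as before, using $P_i=1/(2\omega_i)$ as a scale. The marginal draw is $q_{i,t}=1+z_{i,t}/P_i>0$, and $D_t-D_{t-1}=q_{b,t}-q_{a,t}$.

We first show that $0\le D_t\le\bar D$ whenever $\tau_a\le\tau_b$. Suppose $D_t>\bar D$ on a maximal interval $r\le t<r'$. By (2), $D$ increases at $r$ and decreases at $r'$. On the interval, $a$ is not full and $b$ is not empty. Moving a little stored energy from $b$ to $a$ throughout the interval lowers their joint draw at both $r$ and $r'$, which is profitable. The case $D_t<0$ is symmetric.

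Let $b$ have the largest $\tau_b$, and let $B_t>0$ be the largest right derivative of any agent's utility at its consumption in period $t$. Say that $v$ is *reachable* from $t$ if $v=t$, or if the storage margins used by the shift $t\to v$ of $b$ are positive. Define prices by
$$\pi_t\,q_{b,t}=\max\{B_v\,q_{b,v}: v\text{ reachable from }t\}.$$
Then $\pi_t\ge B_t$. Also, $\pi_t$ is at most the left derivative of every agent who consumes at $t$, since otherwise a small sale would be profitable. So every consumption is optimal at these prices.

By concavity, battery $i$ maximizes its profit if $\pi_{t+1}q_{i,t+1}\le\pi_tq_{i,t}$ whenever it is not full at $t$, and the reverse inequality holds whenever it is not empty. Battery $b$ meets these conditions by construction. Suppose another battery $a$ is not full at $t$. Then $b$ is not full either, because $D_t\le\bar D$. It suffices to show
$$q_{a,t+1}/q_{a,t}\le q_{b,t+1}/q_{b,t}.\tag{5}$$
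If $b$ is empty at $t$, then $D_t=0$. Hence $q_{b,t}\le q_{a,t}$ and $q_{b,t+1}\ge q_{a,t+1}$, which gives (5). If $b$ is not empty and (5) fails, let $a$ store slightly more and $b$ slightly less at the end of $t$, keeping their joint draw in period $t$ fixed. Their joint draw in period $t+1$ falls, which is profitable. So (5) holds, and the condition for a nonempty battery follows symmetrically.

Every agent thus maximizes its surplus at common prices, and the schedule is optimal. □
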